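# Instance-wise error bounds for rational Krylov approximations of matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the rational Krylov approximation of $f(A)\mathbf b$, where $A$ is Hermitian with spectrum in $[\alpha,\beta]$ and $f$ is the Cauchy transform of a measure supported away from this interval. The bounds of Simunec (arXiv:2311.02701) integrate the errors of Galerkin solutions of shifted linear systems. We replace this integral by a weighted best approximation error, for the same $A$ and $\mathbf b$, from a subspace with $d\ge0$ fewer poles. The weight solves a scalar Chebyshev problem. For shifts to the left of the interval and a nonzero smaller subspace, it is optimal up to an absolute constant among weights that use only the interval and the poles.

For $\alpha>0$ and Cauchy–Stieltjes functions, suppose that the smaller subspace is nonzero and has a real denominator of constant sign on $(-\infty,0]$. Then $d$ suitable poles bring the error within a factor $4\kappa^{1/(3d+2)}$ of the distance from $f(A)\mathbf b$ to that subspace, where $\kappa=\beta/\alpha$, and $\lceil\log_{10}\kappa\rceil$ poles bring it within a factor $4$. The exponent $1/(3d+2)$ is optimal for poles chosen independently of $f$, $A$ and $\mathbf b$.

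## 1. Introduction

Rational Krylov methods approximate $f(A)\mathbf b$ by projecting $A$ onto a small subspace, at the price of one shifted linear solve per finite pole [9]. To decide how many poles to use, one needs error bounds that reflect the problem being solved. The classical a priori bounds for Hermitian $A$ rest on uniform rational approximation over the spectral interval [3, 9, 10]. They ignore both the distribution of the eigenvalues and the direction of $\mathbf b$.

Simunec [13], extending the analysis of the Lanczos method in [5], considers functions $f(x)=\int_\Gamma(x-z)^{-1}d\mu(z)$. He expresses the error of the $m$-th approximation $\mathbf f_m$ through the Galerkin errors $\mathrm{err}_m(z)$ of shifted linear systems. The smallest bound in the resulting family [13, Theorem 3.1, Corollary 3.3, Proposition 3.7] is

$$\|f(A)\mathbf b-\mathbf f_m\|\le\int_\Gamma\|\mathrm{err}_m(z)\|\,d|\mu|(z).\tag{1.1}$$

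His a priori bounds require enclosures for the Ritz values, a numerically optimized auxiliary shift, and a linear system bound from [2]. His experiments identify the last ingredient as the main source of overestimation. Massei and Robol [11] have since given a posteriori bounds for block methods.

For the Lanczos method, the error has also been compared with the best approximation error for the same $A$ and $\mathbf b$ [1, 12]. For Cauchy–Stieltjes functions, Chen and Persson [6] proved that the optimal comparison factor is $\frac12(\kappa^{1/2}+\kappa^{-1/2})$, where $\kappa$ is the condition number. We know of no corresponding result for general poles.

Here we obtain such a comparison for Hermitian $A$, arbitrary poles off the spectrum, and any $\Gamma$ that avoids the spectral interval. We split the poles into the first $k$ and the last $d=m-k$. When $\Gamma$ lies on the real axis to the left of the spectrum, our main result, Theorem 3.3, reads

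$$\|f(A)\mathbf b-\mathbf f_m\|\le2\sqrt2\;\mathcal E_k(\delta|\mu|).$$

The quantity $\mathcal E_k(\rho)$ is the largest best approximation error from the $k$-th subspace, over all functions whose measure is dominated by $\rho$. The scalar weight $\delta(z)$ depends only on the last $d$ poles and on a set containing the spectrum. For Cauchy–Stieltjes functions, under a sign condition on the first $k$ poles, this removes $\kappa$ from the comparison factor at the cost of one extra pole per decade of the spectrum.

Section 2 treats shifted linear systems and proves that $\delta$ is sharp. Section 3 passes to matrix functions by means of a Hardy-type inequality and derives a priori and a posteriori bounds. Section 4 estimates $\delta$ by Blaschke products. Section 5 determines the trade-off between $d$ and the comparison factor, and Section 6 concludes.

### 1.1. Basic definitions

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with $\sigma(A)\subset\mathcal S\subset[\alpha,\beta]$, where $\mathcal S$ is compact and $\alpha<\beta$. We work in an orthonormal eigenbasis, so $A=\operatorname{diag}(\lambda_i)$. The norm is Euclidean, $|\mathbf v|$ is the vector of moduli of the entries of $\mathbf v$, and inequalities between vectors are entrywise.

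Let $\xi_0=\infty$, and let $\xi_1,\xi_2,\dots\in(\mathbb C\cup\{\infty\})\setminus\mathcal S$ be the poles. Write $\Pi_j$ for the polynomials of degree at most $j$, with $\Pi_{-1}=\{0\}$, and set

$$q_{m-1}(x)=\prod_{0\le j<m,\ \xi_j\ne\infty}(x-\xi_j),\qquad \mathcal Q_m=\{P(A)q_{m-1}(A)^{-1}\mathbf b:\ P\in\Pi_{m-1}\}.$$

In particular $q_{-1}=q_0=1$ and $\mathcal Q_0=\{0\}$. For $m\ge1$, let $V_m$ be an orthonormal basis of $\mathcal Q_m$, and define

$$A_m=V_m^*AV_m,\qquad \mathbf f_m=V_mf(A_m)V_m^*\mathbf b.$$

The eigenvalues of $A_m$ are the Ritz values. We assume that $m$ is smaller than the number of distinct eigenvalues $\lambda_i$ with $b_i\neq0$, since otherwise $\mathbf f_m$ is exact.

Our functions have the form

$$f(x)=\int_\Gamma\frac{d\mu(z)}{x-z},\qquad\int_\Gamma\frac{d|\mu|(z)}{1+|z|}<\infty,\tag{1.2}$$

where $\Gamma\subset\mathbb C\setminus[\alpha,\beta]$ is closed in $\mathbb C$ and $\mu$ may be complex. This includes the Cauchy integral formula. The *Cauchy–Stieltjes* case is $\alpha>0$, $\Gamma=(-\infty,0]$, $\mu\ge0$.

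With $\mathbf x(z)=(A-zI)^{-1}\mathbf b$ and $\mathrm{err}_m(z)=\mathbf x(z)-V_m(A_m-zI)^{-1}V_m^*\mathbf b$, we have

$$f(A)\mathbf b-\mathbf f_m=\int_\Gamma\mathrm{err}_m(z)\,d\mu(z).\tag{1.3}$$

Finally, fix $0\le k\le m$ and put

$$d=m-k,\qquad p=q_{m-1}/q_{k-1},\qquad\mathcal R=\{P/p:\ P\in\Pi_{d-1}\}.$$

The space $\mathcal R$ has dimension $d$ and is determined by $\xi_k,\dots,\xi_{m-1}$.

## 2. Results on shifted linear systems

### 2.1. Background: collinearity of the residuals

The residual $(A-zI)\,\mathrm{err}_m(z)$ belongs to the space $\{P(A)q_{m-1}(A)^{-1}\mathbf b:P\in\Pi_m\}$ of dimension $m+1$, and it is orthogonal to the hyperplane $\mathcal Q_m$ of this space. As in [13, Section 2.3], there is therefore a vector $\mathbf u\neq0$, independent of $z$, such that

$$\mathbf u\perp\mathcal Q_m,\qquad\mathrm{err}_m(z)\in\operatorname{span}\{(A-zI)^{-1}\mathbf u\}\quad\text{for all }z\notin[\alpha,\beta].\tag{2.1}$$

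We also use the standard interpolation remainder. If $\omega$ is monic of degree $k$ with zeros in $[\alpha,\beta]$, then

$$\mathbf y_\omega(z):=\frac{q_{k-1}(z)}{\omega(z)}(A-zI)^{-1}\omega(A)q_{k-1}(A)^{-1}\mathbf b\ \in\ \mathbf x(z)+\mathcal Q_k.\tag{2.2}$$

Indeed, as a polynomial in $x$, the difference $q_{k-1}(x)\omega(z)-q_{k-1}(z)\omega(x)$ has degree at most $k$ and is divisible by $x-z$.

### 2.2. A weighted Chebyshev problem

For $z\notin[\alpha,\beta]$, let $\ell_z$ be the affine function that equals $|x-z|$ at $x=\alpha$ and $x=\beta$. Let $c(z)\in(0,1]$ be the cosine of half the angle between $\alpha-z$ and $\beta-z$.

If $e^{i\theta}$ bisects this angle, then $\operatorname{Re}(e^{-i\theta}(x-z))=c(z)\ell_z(x)$, because both sides are affine and agree at the endpoints. Together with the convexity of $|x-z|$, this gives, on $[\alpha,\beta]$,

$$c(z)\ell_z(x)\le|x-z|\le\ell_z(x),\qquad\operatorname{Re}\frac{e^{i\theta}}{x-z}\ge\frac{c(z)}{|x-z|}.\tag{2.3}$$

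Consequently,

$$\Big|\sum_i\frac{t_i}{\lambda_i-z}\Big|\ge c(z)\sum_i\frac{t_i}{|\lambda_i-z|}\qquad\text{whenever all }t_i\ge0.\tag{2.4}$$

Taking extrema over $[\alpha,\beta]$, put

$$\psi_z(x)=\frac{\min\ell_z}{\ell_z(x)},\qquad\Psi_z=\psi_z(A),\qquad\kappa_z=\frac{\max\ell_z}{\min\ell_z}.$$

Then $\kappa_z^{-1}\le\psi_z\le1$. For $z<\alpha$ we simply have $c(z)=1$ and $\psi_z(x)=(\alpha-z)/(x-z)$. The weight in our bounds is

$$\delta(z)=\min_{s\in\mathcal R}\ \max_{x\in\mathcal S}\ \frac{|1-(x-z)s(x)|}{\sqrt{\psi_z(x)}}.\tag{2.5}$$

It is the distance from $(x-z)^{-1}$ to $\mathcal R$ in a maximum norm whose weight is positive and continuous in $(x,z)$, so $\delta$ is continuous. The choice $s=0$ gives $\delta(z)\le\sqrt{\kappa_z}$. Both $\kappa_z$ and $1/c(z)$ are bounded on $\Gamma$.

### 2.3. Bounds for the linear system error

**Proposition 2.1.** *For $z\notin[\alpha,\beta]$ and every $\mathbf y\in\mathbf x(z)+\mathcal Q_k$,*

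$$|\mathrm{err}_m(z)|\le\frac{\delta(z)}{c(z)^2}\,\frac{|\mathbf u|^T\Psi_z^{1/2}|\mathbf y|}{|\mathbf u|^T\Psi_z|\mathbf u|}\,\Psi_z|\mathbf u|.\tag{2.6}$$

*In particular,*

$$\|\mathrm{err}_m(z)\|\le c(z)^{-2}\,\delta(z)\operatorname{dist}(\mathbf x(z),\mathcal Q_k).\tag{2.7}$$

*Proof.* Let $s$ attain the minimum in (2.5), and let $R(x)=1-(x-z)s(x)$. We have $(A-zI)\mathbf y=P(A)q_{k-1}(A)^{-1}\mathbf b$ for some $P\in\Pi_k$, so $s(A)(A-zI)\mathbf y\in\mathcal Q_m$. Hence $R(A)\mathbf y-\mathrm{err}_m(z)\in\mathcal Q_m$, and (2.1) gives

$$\mathrm{err}_m(z)=\frac{\mathbf u^*R(A)\mathbf y}{\mathbf u^*(A-zI)^{-1}\mathbf u}\,(A-zI)^{-1}\mathbf u.\tag{2.8}$$

The numerator has modulus at most $\delta(z)|\mathbf u|^T\Psi_z^{1/2}|\mathbf y|$. By (2.3) and (2.4), the denominator has modulus at least $c(z)|\mathbf u|^T\ell_z(A)^{-1}|\mathbf u|$, and

$$|(A-zI)^{-1}\mathbf u|\le c(z)^{-1}\ell_z(A)^{-1}|\mathbf u|.$$

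Since $\Psi_z$ is a multiple of $\ell_z(A)^{-1}$, this proves (2.6). For (2.7), take $\mathbf y$ of minimal norm, apply the Cauchy–Schwarz inequality, and use $\Psi_z^2\le\Psi_z$. ∎

For real shifts, (2.7) is sharp to within a factor $2$, whatever the poles are. We construct the starting vector from divided difference weights, as in [6, 8].

**Theorem 2.2.** *Let $\mathcal S=[\alpha,\beta]$ and $1\le k\le m$. If $z<\alpha$ and $q_{m-1}(z)\neq0$, then*

$$\frac{\delta(z)}2\le\sup\frac{\|\mathrm{err}_m(z)\|}{\operatorname{dist}(\mathbf x(z),\mathcal Q_k)}\le\delta(z),$$

*where the supremum is over all $\mathbf b$ and all Hermitian $A$ with spectrum in $[\alpha,\beta]$.*

*Proof.* Only the lower bound remains. Write $\delta=\delta(z)$, $\psi=\psi_z$ and $w(x)=|p(z)/p(x)|\,\psi(x)^{-1/2}$. Then

$$\delta=\min\Big\{\max_{[\alpha,\beta]}w|P|:\ P\in\Pi_d,\ P(z)=1\Big\}>0,$$

and the minimizer $P$ may be taken real. By Chebyshev's alternation theorem, $wP$ takes the values $\pm\delta$ alternately at points $x_0<\dots<x_d$.

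Let $L_i$ be the Lagrange polynomials of these points, and let $a_i=L_i(z)p(x_i)/p(z)$. The numbers $L_i(z)$ also alternate in sign, so $1=\sum_iL_i(z)P(x_i)$ yields

$$\delta\sum_{i=0}^d|a_i|\sqrt{\psi(x_i)}=1.\tag{2.9}$$

Add $k$ further points $x_{d+1},\dots,x_m\in[\alpha,\beta]$, so that all $m+1$ points are distinct. Let $\Omega(x)=\prod_{i=0}^m(x-x_i)$ and $\omega(x)=\prod_{i>d}(x-x_i)$. For a vector $\mathbf u$ with positive entries, set

$$A=\operatorname{diag}(x_0,\dots,x_m),\qquad b_i=\frac{q_{m-1}(x_i)}{\Omega'(x_i)\,u_i}.$$

The sum $\sum_iP(x_i)/\Omega'(x_i)$ vanishes for every $P\in\Pi_{m-1}$. Thus $\mathbf u$ spans $\mathcal Q_m^\perp$ and is the vector in (2.1). Partial fractions give $|\mathbf u^*\mathbf x(z)|=\eta$, where $\eta=|q_{m-1}(z)/\Omega(z)|>0$. As in (2.8),

$$\|\mathrm{err}_m(z)\|=\eta\,\frac{\|\Psi_z\mathbf u\|}{\mathbf u^T\Psi_z\mathbf u}.$$

Substitution in (2.2) shows that the $i$-th entry of $\mathbf y_\omega(z)$ has modulus $\eta|a_i|/u_i$ for $i\le d$, and is zero for $i>d$.

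Now choose $u_i^2=\delta|a_i|/\sqrt{\psi(x_i)}$ for $i\le d$, choose $u_m^2=1/\psi(x_m)$, and set the remaining entries equal to $\varepsilon$. By (2.9),

$$\|\mathbf y_\omega(z)\|=\eta/\delta,\qquad\mathbf u^T\Psi_z\mathbf u\le2+k\varepsilon^2,\qquad\|\Psi_z\mathbf u\|\ge\sqrt{\psi(x_m)}.$$

The ratio in the statement is therefore at least $\delta\sqrt{\psi(x_m)}/(2+k\varepsilon^2)$. Let $\varepsilon\to0$ and $x_m\to\alpha$. ∎

## 3. Bounds for the matrix function error

Integrating (2.7) already bounds the error in (1.3). However, the result involves the best approximation error of each resolvent separately. To compare with the best approximation of $f(A)\mathbf b$ itself, we must keep the norm outside the integral.

For a positive measure $\rho$ on $\Gamma$ with $\int(1+|z|)^{-1}d\rho<\infty$, define

$$\mathcal E_k(\rho)=\sup_{|\epsilon|\le1}\ \operatorname{dist}\Big(\int_\Gamma\mathbf x(z)\,\epsilon(z)\,d\rho(z),\ \mathcal Q_k\Big),$$

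where $\epsilon$ ranges over measurable complex functions. This quantity is monotone and positively homogeneous in $\rho$, and

$$\mathcal E_k(\rho)\le\int_\Gamma\operatorname{dist}(\mathbf x(z),\mathcal Q_k)\,d\rho(z).\tag{3.1}$$

The first lemma shows that one set of interpolation nodes serves all shifts at once. Its last part uses the constant sign of the interpolation remainder, an idea that also underlies [6, 7, 12].

**Lemma 3.1.** *Let $\omega$ range over the monic polynomials of degree $k$ with zeros in $[\alpha,\beta]$.*

1. *For every $\omega$, $\ \mathcal E_k(\rho)\le\big\|\int_\Gamma|\mathbf y_\omega(z)|\,d\rho\big\|$.*
2. *For some $\omega$, $\ \big\|\int_\Gamma c(z)|\mathbf y_\omega(z)|\,d\rho\big\|\le\mathcal E_k(\rho)$.*
3. *If $\Gamma\subset(-\infty,\alpha)$ and $q_{k-1}$ is real and does not change sign on $\Gamma$, then $\mathcal E_k(\rho)=\operatorname{dist}\big(\int_\Gamma\mathbf x(z)\,d\rho,\mathcal Q_k\big)$.*

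*Proof.* Part 1 follows from (2.2). For the other parts, write $q=q_{k-1}$. If $q=0$ holds $\rho$-almost everywhere, all the quantities vanish. Otherwise the function

$$h_\omega(x)=\int_\Gamma c(z)\Big|\frac{q(z)}{\omega(z)}\Big|\frac{d\rho(z)}{|x-z|}$$

is positive on $[\alpha,\beta]$. By dominated convergence, it depends continuously on the zeros of $\omega$.

Consider the discrete measure with masses $h_\omega(\lambda_i)|b_i/q(\lambda_i)|^2$ at the points $\lambda_i$. It has more than $k$ support points. Its monic orthogonal polynomial of degree $k$ has its zeros in $[\alpha,\beta]$ and depends continuously on $\omega$. Brouwer's theorem, applied on the simplex of ordered zeros, gives an $\omega$ that equals this orthogonal polynomial. For $k=0$ we take $\omega=1$.

For this $\omega$, set $\mathbf v=\omega(A)q(A)^{-1}\mathbf b$ and $\mathbf g=h_\omega(A)\mathbf v$. Then $\mathbf g\neq0$, $\mathbf g\perp\mathcal Q_k$, and $|\mathbf g|=\int c\,|\mathbf y_\omega|\,d\rho$. By (2.2),

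$$\mathbf g^*\mathbf x(z)=\mathbf g^*\mathbf y_\omega(z)=\frac{q(z)}{\omega(z)}\sum_i\frac{h_\omega(\lambda_i)|v_i|^2}{\lambda_i-z}.\tag{3.2}$$

Applying (2.4) and integrating, we obtain

$$\int_\Gamma|\mathbf g^*\mathbf x(z)|\,d\rho\ge\sum_ih_\omega(\lambda_i)^2|v_i|^2=\|\mathbf g\|^2.$$

Choose a unimodular $\epsilon(z)$ with $\epsilon(z)\,\mathbf g^*\mathbf x(z)\ge0$. Since $\mathbf g\perp\mathcal Q_k$, the distance from $\int\mathbf x\,\epsilon\,d\rho$ to $\mathcal Q_k$ is at least $\|\mathbf g\|$. This proves part 2.

In the setting of part 3, the expression (3.2) has constant sign, so $\epsilon$ can be taken constant. Also $c=1$, so part 1 gives $\mathcal E_k(\rho)\le\|\mathbf g\|$. Hence equality holds throughout. ∎

The second lemma is a variant of Hardy's inequality. It allows us to integrate (2.6) with a loss that does not depend on how widely the shifts are spread.

**Lemma 3.2.** *Let $\rho$ be a positive measure, and let $\mathbf u\ge0$ be nonzero. Let $\Psi_z$ be a measurable family of diagonal matrices with entries in $[\varepsilon,1]$, for some $\varepsilon>0$, any two of which are comparable entrywise. Then, for integrable vectors $\mathbf y_z\ge0$,*

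$$\Big\|\int\frac{\mathbf u^T\Psi_z^{1/2}\mathbf y_z}{\mathbf u^T\Psi_z\mathbf u}\,\Psi_z\mathbf u\,d\rho(z)\Big\|\le2\sqrt2\,\Big\|\int\mathbf y_z\,d\rho(z)\Big\|.$$

*Proof.* Put

$$N(z)=\mathbf u^T\Psi_z\mathbf u,\qquad g(z)=\mathbf u^T\Psi_z^{1/2}\mathbf y_z,\qquad K(t)=\int_{\{N\le t\}}g\,d\rho.$$

Since $\mathbf u^T\Psi_z\Psi_{z'}\mathbf u\le\min\{N(z),N(z')\}$, the square of the left-hand side is at most

$$J:=\iint\frac{g(z)g(z')}{\max\{N(z),N(z')\}}\,d\rho(z)\,d\rho(z')=\int_0^\infty\frac{K(t)^2}{t^2}\,dt.$$

This is finite because $N$ is bounded away from zero. By the symmetry of the double integral,

$$J\le2\int\frac{K(N(z))}{N(z)}\,g(z)\,d\rho(z).\tag{3.3}$$

Let $\Phi(t)$ be the entrywise supremum of the $\Psi_z$ with $N(z)\le t$, and let it be zero if there are none. Every finite set of these matrices has a largest element, so $\mathbf u^T\Phi(t)\mathbf u\le t$. Define $\mathbf w\ge0$ by

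$$w_i^2=2u_i^2\int_0^\infty K(t)^2\,\Phi(t)_{ii}\,\frac{dt}{t^3}.$$

Then $\|\mathbf w\|^2\le2J$. For $t\ge N(z)$ we have $K(t)\ge K(N(z))$ and $\Phi(t)\ge\Psi_z$. Restricting the integral to these $t$ gives

$$\mathbf w\ge\frac{K(N(z))}{N(z)}\,\Psi_z^{1/2}\mathbf u\qquad\text{for every }z.$$

Hence (3.3) implies

$$J\le2\,\mathbf w^T\!\int\mathbf y_z\,d\rho\le2\sqrt{2J}\,\Big\|\int\mathbf y_z\,d\rho\Big\|,$$

and so $J\le8\|\int\mathbf y_z\,d\rho\|^2$. ∎

**Theorem 3.3.** *Let $A$ be Hermitian with $\sigma(A)\subset\mathcal S\subset[\alpha,\beta]$, let the poles lie outside $\mathcal S$, and let $f$ be given by (1.2). For every $0\le k\le m$,*

$$\|f(A)\mathbf b-\mathbf f_m\|\le4\,\mathcal E_k\big(c^{-3}\delta\,|\mu|\big).\tag{3.4}$$

*If $\Gamma\subset(-\infty,\alpha)$, then*

$$\|f(A)\mathbf b-\mathbf f_m\|\le2\sqrt2\;\mathcal E_k\big(\delta\,|\mu|\big).\tag{3.5}$$

*Proof.* Let $\rho=c^{-3}\delta|\mu|$. Take $\omega$ from part 2 of Lemma 3.1, and set $\mathbf y_z=c(z)|\mathbf y_\omega(z)|$. By (1.3), (2.2) and (2.6),

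$$|f(A)\mathbf b-\mathbf f_m|\le\int_\Gamma\frac{|\mathbf u|^T\Psi_z^{1/2}\mathbf y_z}{|\mathbf u|^T\Psi_z|\mathbf u|}\,\Psi_z|\mathbf u|\,d\rho(z).$$

Split $\Gamma$ into $\Gamma_1=\{z\in\Gamma:\operatorname{Re}z\le(\alpha+\beta)/2\}$ and its complement $\Gamma_2$. On $\Gamma_1$,

$$\frac1{\psi_z(x)}=1+(\kappa_z-1)\frac{x-\alpha}{\beta-\alpha}.$$

On $\Gamma_2$ the same formula holds with $\beta-x$ in place of $x-\alpha$. On each part, the matrices $\Psi_z$ are thus ordered by $\kappa_z$, and Lemma 3.2 applies.

With $\mathbf Y_j=\int_{\Gamma_j}\mathbf y_z\,d\rho\ge0$, the error is at most

$$2\sqrt2\,(\|\mathbf Y_1\|+\|\mathbf Y_2\|)\le4\,\|\mathbf Y_1+\mathbf Y_2\|\le4\,\mathcal E_k(\rho).$$

The first inequality uses $\mathbf Y_1^T\mathbf Y_2\ge0$. If $\Gamma\subset(-\infty,\alpha)$, then $c=1$ and $\mathbf Y_2=0$, which gives (3.5). ∎

For $\alpha>0$ we write

$$\Delta=\sup_{z\le0}\delta(z).$$

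We say that the *sign condition* holds if $q_{k-1}$ is real and does not change sign on $(-\infty,0]$. It holds for $k\le1$ and for the Lanczos and extended Krylov subspaces. More generally, it holds when the first $k$ poles are closed under conjugation and each finite negative one has even multiplicity.

**Corollary 3.4.** *If $f$ is a Cauchy–Stieltjes function and the sign condition holds, then*

$$\|f(A)\mathbf b-\mathbf f_m\|\le2\sqrt2\,\Delta\,\operatorname{dist}(f(A)\mathbf b,\mathcal Q_k).$$

*Proof.* Use (3.5), the inequality $\mathcal E_k(\delta\mu)\le\Delta\,\mathcal E_k(\mu)$, and part 3 of Lemma 3.1. ∎

**Remark 3.5.** For $k\ge1$, Theorem 3.3 and Corollary 3.4 extend to

$$f(x)=f(\alpha)+\int_\Gamma\Big(\frac1{x-z}-\frac1{\alpha-z}\Big)d\mu(z),\qquad\int_\Gamma\frac{d|\mu|(z)}{(1+|z|)^2}<\infty.$$

One replaces $\mathbf x(z)$ by $\mathbf x(z)-\mathbf b/(\alpha-z)$ in the definition of $\mathcal E_k$. The proofs are unchanged, because $\mathbf b\in\mathcal Q_k$ and $\mathbf y_\omega(z)=O(|z|^{-2})$. With $\mu\ge0$ on $(-\infty,0]$, this covers $-\sqrt x$ and $-\log x$.

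### 3.1. Bound discussion

Any valid bound that depends on $\mu$ only through $|\mu|$ is at least $\mathcal E_m(|\mu|)$, for every method that returns a vector in $\mathcal Q_m$. All the bounds in [13] are of this kind. Theorem 3.3 bounds the error by the same type of quantity, taken $d$ steps earlier and weighted by $\delta$. It uses neither Ritz values nor an auxiliary shift.

The weight in (3.5) is optimal up to the factor $4\sqrt2$ when $\mathcal S=[\alpha,\beta]$ and $k\ge1$. Indeed, suppose that some weight $w$ satisfies $\|f(A)\mathbf b-\mathbf f_m\|\le\mathcal E_k(w|\mu|)$ for all admissible $\mu$, $A$ and $\mathbf b$. Taking $\mu$ to be a point mass and applying Theorem 2.2 gives $w(z)\ge\delta(z)/2$ at every $z<\alpha$ that is not a pole.

The sign condition cannot be dropped from Corollary 3.4. Take $A=\operatorname{diag}(1,4,9)$, $\xi_1=-1$, $k=m=2$, and any $\mathbf b$ without zero entries. The functions

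$$f(x)=x^{-1/2},\qquad r(x)=\frac{x+11}{6(x+1)}$$

agree on $(0,\infty)$ exactly at $1$, $4$ and $9$, so $f(A)\mathbf b\in\mathcal Q_2$. On the other hand, $\mathbf f_2=\tilde r(A)\mathbf b$, where $\tilde r\in\Pi_1/(x+1)$ interpolates $f$ at the Ritz values [9]. These strictly interlace $1,4,9$. Thus $\tilde r\neq r$ and $\mathbf f_2\ne f(A)\mathbf b$.

### 3.2. A priori bounds

For every $\omega$ as in Lemma 3.1, part 1 of that lemma and (3.4) give

$$\|f(A)\mathbf b-\mathbf f_m\|\le4\|\mathbf b\|\max_{x\in\mathcal S}\int_\Gamma\Big|\frac{q_{k-1}(z)\,\omega(x)}{\omega(z)\,q_{k-1}(x)}\Big|\frac{\delta(z)\,d|\mu|(z)}{c(z)^3\,|x-z|}.$$

The maximum runs only over $\mathcal S$, which may be the spectrum itself. Outlying eigenvalues can be removed by placing zeros of $\omega$ on them.

Now let $k=0$ and $\mathcal S=[\alpha,\beta]$, and let the poles be closed under conjugation. Let $\gamma=\gamma(z)$ be the modulus of the Blaschke product defined in Section 4. For $z<\alpha$, (2.7) and Proposition 4.1 give

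$$\|\mathrm{err}_m(z)\|\le\min\Big\{2\sqrt{\kappa_z},\ \frac4{(1-\gamma)^2}\Big\}\,\gamma\,\|\mathbf x(z)\|.$$

The estimate used in [13, Theorem 4.1, Remark 4.3] is $(4+2\sqrt{2\kappa_z})\,\gamma\,\|\mathbf b\|/(\alpha-z)$. Ours is never larger, and it gains a factor of order at least $\sqrt{\kappa_z}$ once $\gamma\le1/2$.

For Cauchy–Stieltjes functions, the sign condition is automatic when $k=0$. If $\bar\gamma=\sup_{z\le0}\gamma(z)<1$, Corollary 3.4 becomes the relative bound

$$\|f(A)\mathbf b-\mathbf f_m\|\le\frac{8\sqrt2\,\bar\gamma}{(1-\bar\gamma)^2}\,\|f(A)\mathbf b\|.$$

The bounds in [3, 10] have the same rate and also avoid the factor $\sqrt{\kappa_z}$. They are, however, proportional to $f(\alpha)\|\mathbf b\|$, which can exceed $\|f(A)\mathbf b\|$ by a factor as large as $\beta/\alpha$.

### 3.3. A posteriori bounds

For $k\ge1$, integrating (2.7) gives

$$\|f(A)\mathbf b-\mathbf f_m\|\le\int_\Gamma\frac{\delta(z)}{c(z)^2}\,\frac{\|(A-zI)\,\mathrm{err}_k(z)\|}{\operatorname{dist}(z,\mathcal S)}\,d|\mu|(z).$$

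The residuals on the right are available at step $k$ [13, Section 3.3]. The bound therefore certifies step $m$ before the last $d$ solves are performed.

Corollary 3.4 also justifies the common practice of estimating the error by a difference of iterates. Under its hypotheses, if $k\ge1$ and $\theta=2\sqrt2\,\Delta<1$, then $\|f(A)\mathbf b-\mathbf f_m\|\le\theta\|f(A)\mathbf b-\mathbf f_k\|$. The triangle inequality yields

$$\frac{\|\mathbf f_m-\mathbf f_k\|}{1+\theta}\le\|f(A)\mathbf b-\mathbf f_k\|\le\frac{\|\mathbf f_m-\mathbf f_k\|}{1-\theta}.$$

## 4. An a priori bound for the weight

In this section $\mathcal S=[\alpha,\beta]$, $d\ge1$, and the poles $\xi_k,\dots,\xi_{m-1}$ are closed under conjugation. The map

$$x(\zeta)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(\zeta+\frac1\zeta\Big)$$

takes the unit disk conformally onto the complement of $[\alpha,\beta]$ in the Riemann sphere. Let $\zeta_j$ be the preimage of $\xi_j$, and let $\tau\in(0,1)$ be the preimage of $z<\alpha$. As in [2, 3], define

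$$B(\zeta)=\prod_{j=k}^{m-1}\frac{\zeta-\zeta_j}{1-\overline{\zeta_j}\zeta},\qquad\gamma(z)=|B(\tau)|.$$

**Proposition 4.1.** *For $z<\alpha$ and $\gamma=\gamma(z)$,*

$$\gamma\le\delta(z)\le\min\Big\{2\sqrt{\kappa_z}\,\gamma,\ \frac{4\gamma}{(1-\gamma)^2}\Big\}.$$

*Proof.* If $p(z)=0$, then $(x-z)^{-1}\in\mathcal R$ and all three terms vanish. Otherwise the functions $1-(x-z)s(x)$ in (2.5) are exactly the $R\in\Pi_d/p$ with $R(z)=1$. For each of them, $R(x(\zeta))B(\zeta)$ is analytic in the closed disk. The maximum principle and $\psi_z\le1$ give $\gamma\le\delta(z)$.

For the upper bounds, note that $B(1/\zeta)=1/B(\zeta)$ and that $B(\tau)$ is real. Let $F$ be a rational function whose poles in the Riemann sphere are among the zeros of $B$, counted with multiplicity. Then

$$G(x(\zeta))=F(\zeta)+F(1/\zeta)$$

defines an element $G\in\Pi_d/p$, and $G/G(z)$ is admissible if $G(z)\neq0$. For $F=1/B$ we have $|G|\le2$ on $[\alpha,\beta]$ and $|G(z)|\ge1/\gamma$. This gives the first upper bound.

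For the second, take

$$F(\zeta)=\frac{1-\tau}{1-\tau\zeta}\Big(\frac1{B(\zeta)}-B(\tau)\Big),$$

whose singularity at $1/\tau$ is removable. On the unit circle, $\psi_z(x(\zeta))=(1-\tau)^2/|1-\tau\zeta|^2$. Hence $|G|\le2(1+\gamma)\sqrt{\psi_z}$ on $[\alpha,\beta]$. Moreover,

$$|F(\tau)|=\frac{1-\gamma^2}{(1+\tau)\gamma},\qquad|F(1/\tau)|=\tau(1-\tau)|B'(\tau)|\le\frac{\tau(1-\gamma^2)}{1+\tau},$$

where the inequality is the Schwarz–Pick lemma. It follows that

$$|G(z)|\ge\frac{(1-\gamma^2)(1-\tau\gamma)}{(1+\tau)\gamma}\ge\frac{(1-\gamma^2)(1-\gamma)}{2\gamma}.$$

Dividing the two estimates completes the proof. ∎

For $\alpha>0$ and $\kappa=\beta/\alpha$, the Zolotarev poles satisfy $\sup_{z\le0}\gamma(z)\le2\exp(-\pi^2d/\log(16\kappa))$; see [3, 4, 10]. With these poles, $\Delta$ decays exponentially once $d$ exceeds a constant multiple of $\log(16\kappa)$. The next section treats smaller $d$.

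## 5. The number of additional poles

Throughout this section $\alpha>0$, $\kappa=\beta/\alpha$, $\mathcal S=[\alpha,\beta]$ and $k\ge1$.

**Proposition 5.1.** *Let $d\ge0$.*

1. *There are $d$ negative poles for which $\Delta\le\sqrt2\,\kappa^{1/(3d+2)}$.*
2. *If $d=\lceil\log_{10}\kappa\rceil$, the poles $\alpha(1-5\cdot10^{j-1})$, $j=1,\dots,d$, give $\Delta\le\sqrt2$.*
3. *Any $d$ poles outside $[\alpha,\beta]$, real or not, satisfy $\max\{1,\Delta\}>\frac18\kappa^{1/(3d+2)}$.*

*Proof.* Write $X=x-\alpha\ge0$ and $T=\alpha-z\ge\alpha$, so that $\psi_z=T/(X+T)$.

*Parts 1 and 2.* If $\alpha-W$ is one of the last $d$ poles, with $W>0$, we may take $s=1/(X+W)$ in (2.5). The expression to be maximized is then

$$\frac{|W-T|}{X+W}\sqrt{\frac{X+T}T}.$$

For $T\le W$ it is at most $\frac12\sqrt{W/T-1}$, because $X+W\ge2\sqrt{(X+T)(W-T)}$. For $T\ge W$ it is at most $T/W-1$, because the square root is at most $(X+W)/W$. Thus, for any $C\ge1$,

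$$\delta(z)\le C\qquad\text{whenever}\quad\frac W{1+4C^2}\le T\le(1+C)W.$$

Put $L=(1+C)(1+4C^2)$, and use $W_j=\alpha(1+4C^2)L^{j-1}$ for $j=1,\dots,d$. The corresponding intervals cover $\alpha\le T<\alpha L^d$. For $T\ge\alpha L^d$, the choice $s=0$ gives $\delta(z)\le\sqrt{1+\kappa/L^d}$.

Taking $C=\kappa^{1/(3d+2)}$ and using $L\ge C^3$ proves part 1. Taking $C=1$ gives $L=10$ and proves part 2.

*Part 3.* Set $D=\max\{1,\Delta\}$, $M=4D^2$ and $L=90DM$. Suppose that $ML^d\le\kappa$. For $0\le i,j\le d$, define

$$z_j=\alpha-\alpha L^j\le0,\qquad x_i=\alpha+\alpha(M-1)L^i\in[\alpha,\beta].$$

Multiplying the inequality given by (2.5) by $\psi_{z_j}$, we obtain functions $s_j\in\mathcal R$ with

$$|s_j-\psi_{z_j}|\le D\,\psi_{z_j}^{3/2}\qquad\text{on }[\alpha,\beta].$$

Let $G_{ij}=s_j(x_i)$. We have $\psi_{z_j}(x_i)=1/(1+(M-1)L^{i-j})$, which is at most $1/M$ for $j\le i$. Since $D/\sqrt M=1/2$ and $M-1\ge3M/4$,

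$$|G_{ii}|\ge\frac1{2M},\qquad|G_{ij}|\le\frac2M\,L^{j-i}\quad(j<i),\qquad|G_{ij}|\le2D\quad(j>i).$$

The matrix with entries $(L/10)^{i-j}G_{ij}$ is similar to $G$. In each row, the moduli of its off-diagonal entries sum to at most

$$\frac2{9M}+\frac{2D}{9DM-1}\le\frac2{9M}+\frac1{4M}<\frac1{2M}.$$

It is therefore strictly diagonally dominant, and $G$ is nonsingular. This makes $s_0,\dots,s_d$ linearly independent, contradicting $\dim\mathcal R=d$. Hence

$$\kappa<ML^d=4\cdot360^dD^{3d+2}\le(8D)^{3d+2}.\qquad∎$$

**Theorem 5.2.** *Fix the first $k\ge1$ poles so that the sign condition holds. Given $d$ further poles outside $[\alpha,\beta]$, let $C_d$ be the smallest constant such that*

$$\|f(A)\mathbf b-\mathbf f_{k+d}\|\le C_d\operatorname{dist}(f(A)\mathbf b,\mathcal Q_k)$$

*for all Cauchy–Stieltjes functions $f$, all Hermitian $A$ with spectrum in $[\alpha,\beta]$, and all $\mathbf b$. Then:*

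1. *For every choice of the $d$ poles, $\Delta/2\le C_d\le2\sqrt2\,\Delta$.*
2. *Suitable negative poles give $C_d\le4\kappa^{1/(3d+2)}$. For $d=\lceil\log_{10}\kappa\rceil$, the poles $-4\alpha,-49\alpha,-499\alpha,\dots$ give $C_d\le4$.*
3. *If $\kappa^{1/(3d+2)}>8$, every choice of the $d$ poles has $C_d\ge\frac1{16}\kappa^{1/(3d+2)}$.*

*Proof.* The upper bound in part 1 is Corollary 3.4. For the lower bound, apply Theorem 2.2 to $f(x)=(x-z)^{-1}$ for each $z\le0$ that is not a pole, and use the continuity of $\delta$. Parts 2 and 3 now follow from Proposition 5.1; in part 3 the hypothesis forces $\Delta>1$. ∎

For $d=0$ we recover the order $\sqrt\kappa$ of [6], where the exact constant for the Lanczos method is found. One extra pole lowers the order to $\kappa^{1/5}$, and two lower it to $\kappa^{1/8}$. A constant independent of $\kappa$ requires $d$ of order $\log\kappa$.

If the sign condition fails, the $\lceil\log_{10}\kappa\rceil$ poles of part 2 still give $\|f(A)\mathbf b-\mathbf f_m\|\le4\,\mathcal E_k(|\mu|)$ for every $\mu$ on $(-\infty,0]$ that satisfies (1.2). When $q_{k-1}$ is real, one can also restore the condition by first repeating each negative pole of odd multiplicity.

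## 6. Conclusions

For Hermitian matrices and contours that avoid the spectral interval, we have replaced the integral of Galerkin errors in (1.1) by a weighted best approximation error for the given matrix and vector. For Cauchy–Stieltjes functions, this gives a relative a priori bound. Under the sign condition, it also gives near instance optimality with constant $4$ after one additional pole per decade, and the sharp exponent $1/(3d+2)$ for $d$ additional poles fixed in advance.

The analysis is in exact arithmetic, and we do not claim that the constants $2\sqrt2$ and $4$ are optimal. Sharpness is proved for real shifts and over the whole class of functions, so a particular function may admit a smaller factor. A posteriori bounds that use $A_m$ itself, such as those in [11, 13], can be smaller than ours on a given problem.
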